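# Certifying Graph Convolutional Networks to Any Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Zügner and Günnemann certify graph convolutional networks against $Q$ flips of binary node attributes by a linear program. Their main theorem states that relaxing the binary domain in this program loses nothing. We show that the theorem is false and replace it by a sharp bound. We then give a stronger certificate, with a guarantee relative to the *true* worst-case margin.

Let $\Lambda$ measure the sensitivity of the unstable neurons to one flip. Single-neuron relaxations can miss the margin by $\Omega(\Lambda Q)$. For $N$ nodes, $D$ attributes, any depth and any $r\le Q$, our certificate solves at most $(ND+1)^r$ copies of the linear program, each with one extra inequality. It is never weaker than the original and has error at most $\Lambda Q/\sqrt r$. Under the Satisfiability Hypothesis, no algorithm achieves this order of error with exponent $r^{1-\gamma}$, for any $\gamma>0$. Unconditionally, branch-and-bound over the original relaxation can need $N^{\Omega(\log N)}$ subproblems where our certificate needs polynomially many.

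## 1 Introduction

Graph convolutional networks (GCNs) [14] are a standard tool for classifying the nodes of an attributed graph. Their predictions can be overturned by changing a few attributes of a node or its neighbors [23]. A robustness certificate excludes such attacks by bounding the worst-case classification margin from below.

Zügner and Günnemann [24] gave the first certificate for this setting. It combines two relaxations: each ReLU becomes a triangle, and each binary attribute becomes an interval. Their main theorem [24, Thm. 4.2] asserts that the second step is exact. No guarantee is given for the first. When the certificate fails, the user therefore cannot tell whether the node is vulnerable or the relaxation is loose.

We control both errors, for the same networks and the same local and global budgets. Our contributions are:

1) *Discreteness:* The exactness theorem fails already on a graph with one node. The loss is at most $\Lambda\sqrt Q/2$, and this order is attained (Theorem 1). The linear program of [24] remains a valid lower bound.

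2) *Certificates:* For every fixed $\varepsilon>0$, we compute in polynomial time a lower bound within $\varepsilon\Lambda Q$ of the true worst-case margin (Theorem 2 and Corollary 3). Each subproblem has a dual that is evaluated by one backward pass (Theorem 4).

3) *Limits:* For one fixed GCN with one attribute and two hidden units, error $c\Lambda\sqrt Q$ is NP-hard to achieve. Our trade-off between time and error is optimal up to a factor $r^{o(1)}$ in the exponent under the Satisfiability Hypothesis (Theorem 8). Branch-and-bound over the triangle relaxation needs superpolynomially many subproblems, whatever its branching rule (Theorem 9).

The key idea is that a small random sample of an attack's flips predicts which neurons the attack activates. The prediction may be wrong at many neurons, but its total weighted violation is small. This condition is a *single linear inequality*, and imposing it also bounds the total slack of the relaxed ReLUs.

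## 2 Related Work

The certificate of [24] adapts the relaxation and dual of Wong and Kolter [21]. Chen et al. [9] treat the same threat model by polyhedral abstract interpretation. Shapira and Drachsler-Cohen [18] propagate linear bounds over the convex hull of an $L_0$ ball, and Anderson et al. [3] describe convex hulls of single neurons. All of these relax one neuron at a time. Randomized smoothing [5] certifies a different, smoothed classifier.

Complete verifiers add branching on neurons [20] or on sets of perturbed inputs [10], and may take exponential time. Mao et al. [15] compare the numbers of subproblems that different relaxations need for exact bounds. Froese et al. [13] prove parameterized hardness of exact verification and of multiplicative approximation. We know of no earlier polynomial-time certificate with error $\varepsilon\Lambda Q$ for arbitrarily small $\varepsilon$.

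Several of our tools are classical. The sampling step is Maurey's empirical method [17]. Barman [4] enumerates such samples and solves a convex program for each, in order to approximate equilibria and dense subgraphs; this is the closest algorithmic precedent. Our rounding is pivotal sampling [11], whose variance was compared with that of sampling with replacement in [8]. Dualizing cuts in a backward pass follows [22]. Theorem 8(a) is in the spirit of hardness of discrepancy [7], and Theorem 9 uses a kernel argument from the study of sunflowers [2]. What we add is the cut, its analysis at every depth, and the lower bounds for GCNs.

## 3 Preliminaries

Consider a graph with $N$ nodes and attributes $X\in\{0,1\}^{N\times D}$. Starting from $H^{(1)}=X$, a GCN computes
$$\hat H^{(l)}=\hat A^{(l-1)}H^{(l-1)}W^{(l-1)}+b^{(l-1)},\qquad H^{(l)}=\operatorname{ReLU}(\hat H^{(l)}),$$
and outputs the logits $\hat H^{(L)}$. Fix a target node $t$ and classes $y^*\ne y$. The *margin* is $\hat H^{(L)}_{ty^*}-\hat H^{(L)}_{ty}$.

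Let $\mathcal E$ be the set of pairs (node, attribute) within $L-1$ hops of $t$, and let $n=|\mathcal E|\le ND$. A vector $z$ changes $X_e$ to $X_e+(1-2X_e)z_e$. For positive integer budgets $q$ and $Q$, put
$$P=\Big\{z\in[0,1]^{\mathcal E}:\ \sum_e z_e\le Q,\ \ \sum_d z_{vd}\le q\text{ for each node }v\Big\}.$$
The admissible perturbations are $\mathcal Z=P\cap\{0,1\}^{\mathcal E}$.

Each hidden neuron has bounds $R\le S$ on its input. If $R\ge0$ or $S\le0$, the neuron is *stable* and is replaced by the identity or by zero. Number the remaining, *unstable* neurons $1,\dots,k$, layer by layer. Their inputs $u_i$ and the margin $f$ are affine in $z$ and in their outputs $h$:
$$u_i=b_i+a_i\cdot z+\sum_{j<i}M_{ij}h_j,\qquad f(z,h)=b_0+a_0\cdot z+\sum_jc_jh_j.\tag{1}$$
Setting $h_i=\operatorname{ReLU}(u_i)$ in (1) defines $u_i(z)$, $h_i(z)$ and $F(z)=f(z,h(z))$ for all $z\in\mathbb R^{\mathcal E}$. The *triangle relaxation* only requires
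$$\operatorname{ReLU}(u_i)\le h_i\le\ell_i(u_i):=\frac{S_i(u_i-R_i)}{S_i-R_i}.\tag{2}$$

We assume that the bounds are *valid*: each hidden neuron's input lies within its bounds whenever $z\in P$ and the earlier layers obey their relaxations. The exact first-layer bounds of [24], followed by interval propagation, have this property. By induction over the layers, $F$ is then the margin of the GCN on $P$, and $h(z)$ satisfies (2).

Let $\mathcal R$ be the polytope of pairs $(z,h)$ that satisfy $z\in P$ and (2). The three quantities studied in [24] are
$$m=\min_{z\in\mathcal Z}F(z),\qquad \tilde m=\min_{(z,h)\in\mathcal R,\ z\in\mathcal Z}f(z,h),\qquad \hat m=\min_{(z,h)\in\mathcal R}f(z,h).$$
They satisfy $\hat m\le\tilde m\le m$. The node is robust if $m>0$ for every $y\neq y^*$.

*Notations:* We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$, entry-wise. Running times refer to rational input data.

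## 4 Certifying Robustness to a Prescribed Precision

We first fix the unit in which errors are measured. Define recursively
$$w_j=|c_j|+\sum_{i>j}w_i|M_{ij}|,\qquad \alpha_i=\|a_i\|_\infty+\sum_{j<i}|M_{ij}|\alpha_j,$$
$$v_i(z)=\Big(\sum_e a_{ie}^2z_e\Big)^{1/2}+\sum_{j<i}|M_{ij}|v_j(z).$$
Here $w_i$ bounds the effect of neuron $i$ on the margin, and $\alpha_i$ bounds the effect of one flip on neuron $i$. Put
$$\Lambda=\sum_iw_i\alpha_i,\qquad V=\max_{z\in P}\sum_iw_iv_i(z).$$
Induction gives $v_i(z)\le\alpha_i\sqrt Q$ on $P$, so $V\le\Lambda\sqrt Q$.

For one hidden layer and a nonnegative message passing matrix $\hat A$,
$$\Lambda\le\Big(\sum_v\hat A_{tv}\max_{v'}\hat A_{vv'}\Big)\sum_j\big|W^{(2)}_{jy^*}-W^{(2)}_{jy}\big|\,\big\|W^{(1)}_{:j}\big\|_\infty .$$
With mean aggregation, the first factor is at most one on every graph.

### 4.1 The Cost of the Two Relaxations

Theorem 4.2 of [24] claims that $\tilde m=\hat m$. The correct statement is as follows.

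**Theorem 1.** *Every instance satisfies $\tilde m-\hat m\le V/2\le\Lambda\sqrt Q/2$. There is an instance with $\tilde m-\hat m=V/2>0$. For every $Q$ there is one with $\tilde m-\hat m\ge\Lambda\sqrt Q/7>0$.*

We prove the upper bound in Sec. 4.4. The examples in this subsection use a single node, $X=0$, and exact activation bounds.

For the first example, take $D=2$, $q=Q=1$ and
$$F(z)=\tfrac12+\operatorname{ReLU}(z_1-z_2)+\operatorname{ReLU}(z_2-z_1)-\operatorname{ReLU}(z_1+z_2).$$
The third neuron is stable and the other two have positive output weights. Hence $\min_h f(z,h)=F(z)$ on $P$. All three admissible perturbations give $1/2$, whereas $z=(\frac12,\frac12)$ gives $-1/2$. Since $V=2$, the upper bound is attained.

For the second example, take $D=q=Q$ and
$$F(z)=2^{-Q}\sum_{\xi\in\{\pm1\}^Q}\operatorname{ReLU}\big(\xi\cdot(z-\tfrac12\mathbf 1)\big).$$
Then $\Lambda=1$ and $\hat m=0$. By inequality (6) in the appendix, $\tilde m=\frac14\mathbb E|\xi_1+\dots+\xi_Q|\ge\sqrt Q/7$.

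The argument in [24] shows that, for fixed multipliers, the Lagrangian has a binary minimizer. Even at optimal multipliers, however, that minimizer need not be optimal for the primal problem.

***Challenges:*** Relaxing the ReLUs costs much more. Let $Q$ be even, $q=Q$, $D=2Q$, and $u=\sum_{e\le Q}z_e-\sum_{e>Q}z_e$. Take two neurons with input $u$ and output weights $+1$ and $-1$. Then $m=0$ and $\Lambda=2$.

The point $z=\frac12\mathbf 1$ is the midpoint of two admissible perturbations with $u=0$. It is also the midpoint of two with $u=\pm Q$. Thus $h=(0,Q/2)$ is feasible even if each triangle is replaced by the convex hull of $\{(z,h_i(z)):z\in\mathcal Z\}$. Every single-neuron convex relaxation therefore has error at least $\Lambda Q/4$ on this instance.

### 4.2 Convex Relaxations with One Cut

Fix an integer $1\le r\le Q$ and a number $\delta\ge\frac V2\sqrt{Q/r}$. An *anchor* is a vector
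$$x=\frac Qr(x^1+\dots+x^r),$$
where each $x^s$ is zero or a standard unit vector of $\mathbb R^{\mathcal E}$. There are at most $(n+1)^r$ anchors, and they need not lie in $P$.

Evaluating (1) at an anchor $x$ gives a pattern $\sigma\in\{0,1\}^k$, with $\sigma_i=1$ exactly when $u_i(x)>0$. For this pattern we solve
$$\mathrm{LP}(\sigma)=\min\Big\{f(z,h):\ (z,h)\in\mathcal R,\ \ \sum_iw_i(h_i-\sigma_iu_i)\le\delta\Big\}.\tag{3}$$
The value is $+\infty$ if the program is infeasible. Our certificate $m_r$ is the minimum of $\mathrm{LP}(\sigma)$ over the patterns of all anchors.

**Theorem 2 (Main theorem).** *For every graph, every GCN and all budgets $q,Q$,*
$$\hat m\le m_r\le m\le m_r+\delta+V/2 .$$
*From an optimal solution one can sample, in polynomial time, a perturbation $Z\in\mathcal Z$ with $\mathbb E F(Z)\le m_r+\delta+V/2$. In particular, for $\delta=\frac V2\sqrt{Q/r}$,*
$$0\le m-m_r\le V\sqrt{Q/r}\le\frac{\Lambda Q}{\sqrt r}.$$

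The proof is in Sec. 4.4. Computing $V$ is not necessary:

**Corollary 3.** *For rational $\varepsilon>0$, one can compute a number $\underline m$ with $\hat m\le\underline m\le m\le\underline m+\varepsilon\Lambda Q$ in time $(n+1)^{\min\{Q,\lceil\varepsilon^{-2}\rceil\}}$ times a polynomial in the input size.*

*Proof.* Let $r=\lceil\varepsilon^{-2}\rceil$. If $r>Q$, enumerate $\mathcal Z$. Otherwise apply Theorem 2 with $\delta=\varepsilon\Lambda Q/2$, and note that $V/2\le\frac V2\sqrt{Q/r}\le\delta$. ∎

### 4.3 Evaluating the Subproblems via the Dual

The cut adds one scalar variable to the dual of [24, Thms. 4.3 and 4.4]. For $\Omega\in[0,1]^k$ and $\lambda\ge0$, compute for $j=k,\dots,1$
$$\hat\phi_j=c_j+\lambda w_j+\sum_{i>j}\phi_iM_{ij},\qquad \phi_j=\Omega_j[\hat\phi_j]_+-\frac{S_j}{S_j-R_j}[\hat\phi_j]_--\lambda w_j\sigma_j .$$
For a nonnegative vector indexed by $\mathcal E$, let $\operatorname{top}_{q,Q}$ keep the $q$ largest entries at each node and sum the $Q$ largest of those, or all of them if there are fewer. Define
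$$g_\sigma(\Omega,\lambda)=b_0-\lambda\delta+\sum_j\Big(\phi_jb_j+\frac{S_jR_j}{S_j-R_j}[\hat\phi_j]_-\Big)-\operatorname{top}_{q,Q}\Big(\Big[a_0+\sum_j\phi_ja_j\Big]_-\Big).$$

**Theorem 4.** *$\mathrm{LP}(\sigma)=\sup_{\Omega,\lambda}g_\sigma(\Omega,\lambda)$.*

See the appendix for the proof. Any choice of dual variables for each pattern thus gives a valid lower bound on $m$. Setting $\lambda=0$ recovers the certificate of [24].

### 4.4 Rounding Primal Solutions

We need three lemmas. The first is proved in the appendix.

**Lemma 5.** *Given $z\in P$, one can sample in polynomial time a vector $Z\in\mathcal Z$ with $\mathbb EZ=z$ and $\operatorname{Var}(a\cdot Z)\le\sum_ea_e^2z_e$ for all $a\in\mathbb R^{\mathcal E}$.*

**Lemma 6.** *Evaluate (1) with $h_i=\psi_i(u_i)$, where each $\psi_i$ is nondecreasing and 1-Lipschitz, and call the resulting margin $F^\psi$. Let $z\in P$ and $\kappa>0$. Let $Y$ be a random vector with mean $z$ and $\operatorname{Var}(a\cdot Y)\le\kappa^2\sum_ea_e^2z_e$ for all $a$. Then, for both signs,*
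$$\mathbb E\,[u_i(Y)-u_i(z)]_\pm\le\frac\kappa2v_i(z),\qquad\text{and}\qquad \mathbb EF^\psi(Y)\le F^\psi(z)+\frac\kappa2V.$$

*Proof.* The variable $a_i\cdot(Y-z)$ is centered. Its positive and negative parts therefore have equal means, each at most half its standard deviation. The assumptions on $\psi_j$ give
$$[h_j(Y)-h_j(z)]_\pm\le[u_j(Y)-u_j(z)]_\pm .$$
The first claim follows from (1) by induction on $i$, since $[\cdot]_\pm$ is subadditive. Finally,
$$\mathbb EF^\psi(Y)-F^\psi(z)=\sum_jc_j\,\mathbb E\big(h_j(Y)-h_j(z)\big)\le\frac\kappa2\sum_j|c_j|v_j(z),$$
and $|c_j|\le w_j$. ∎

**Lemma 7.** *For $(z,h)\in\mathcal R$, let $s_i=h_i-\operatorname{ReLU}(u_i)\ge0$, with $u_i$ given by (1). Then $|f(z,h)-F(z)|\le\sum_iw_is_i$.*

*Proof.* Let $d_i=|h_i-h_i(z)|$. Then $d_i\le s_i+\sum_{j<i}|M_{ij}|d_j$. Multiplying by $w_i$ and summing gives
$$\sum_iw_id_i\le\sum_iw_is_i+\sum_j(w_j-|c_j|)d_j .$$
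Hence $\sum_j|c_j|d_j\le\sum_iw_is_i$. ∎

*Proof of Theorem 2.* Each program (3) restricts $\mathcal R$, so $\hat m\le m_r$.

*The certificate is sound.* Fix $z\in\mathcal Z$. Draw $x^1,\dots,x^r$ independently, each equal to the $e$-th unit vector with probability $z_e/Q$ and to zero with the remaining probability. The resulting anchor $Y$ has mean $z$, and
$$\operatorname{Var}(a\cdot Y)\le r\Big(\frac Qr\Big)^2\sum_e\frac{a_e^2z_e}Q=\frac Qr\sum_ea_e^2z_e .$$
Let $\sigma$ be its pattern. The quantity $h_i(z)-\sigma_iu_i(z)$ equals $|u_i(z)|$ if exactly one of $u_i(z)$ and $u_i(Y)$ is positive, and is zero otherwise. Consequently,
$$h_i(z)-\sigma_iu_i(z)\le\begin{cases}[u_i(Y)-u_i(z)]_-&\text{if }u_i(z)>0,\\ [u_i(Y)-u_i(z)]_+&\text{if }u_i(z)\le0.\end{cases}$$
Which case applies does not depend on $Y$. Lemma 6 therefore gives
$$\mathbb E\sum_iw_i\big(h_i(z)-\sigma_iu_i(z)\big)\le\frac V2\sqrt{Q/r}\le\delta .$$
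So $(z,h(z))$ is feasible in (3) for some anchor, and $m_r\le F(z)$. As $z$ was arbitrary, $m_r\le m$.

*The certificate is precise.* Let $(z,h)$ attain $m_r$ for a pattern $\sigma$. Since $\operatorname{ReLU}(u_i)\ge\sigma_iu_i$, the cut implies $\sum_iw_is_i\le\delta$. Lemma 7 gives $F(z)\le m_r+\delta$. Round $z$ by Lemma 5. Then Lemma 6 with $\kappa=1$ yields
$$m\le\mathbb EF(Z)\le m_r+\delta+V/2 .$$
The last statement of the theorem follows from $r\le Q$ and $V\le\Lambda\sqrt Q$. ∎

*Proof of the upper bound in Theorem 1.* Let $(z,h)$ attain $\hat m$. By (2), we have $h_i=\psi_i(u_i)$ for some convex combination $\psi_i$ of $\operatorname{ReLU}$ and $\ell_i$. Each $\psi_i$ is nondecreasing and 1-Lipschitz, and $F^\psi(z)=\hat m$.

Round $z$ to $Z$ by Lemma 5, and evaluate the network at $Z$ with activations $\psi_i$. On $[R_i,S_i]$ we have $\operatorname{ReLU}\le\psi_i\le\ell_i$. Validity of the bounds shows, layer by layer, that the resulting point lies in $\mathcal R$. Hence $\tilde m\le\mathbb EF^\psi(Z)\le\hat m+V/2$ by Lemma 6. ∎

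***In summary:*** For fixed $\varepsilon$, we determine the sign of $m$ in polynomial time whenever $|m|>\varepsilon\Lambda Q$.

## 5 Limits of Efficient Certification

All our lower bounds concern one GCN, denoted $\theta^*$. It has $D=1$, one hidden layer of width two, and the normalization $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$ of [14]. Here $A$ is the adjacency matrix and $\tilde D$ holds the row sums of $A+I$. The margin is
$$\sum_v\hat A_{tv}\,\varphi\big((\hat AX)_v\big),\qquad\varphi(u)=\operatorname{ReLU}(u-\tfrac23)-\operatorname{ReLU}(u-\tfrac13).\tag{4}$$
We take $q=1$ and exact activation bounds. Only the attributed graph and $Q$ vary.

The *Satisfiability Hypothesis* (SH) [19] states that there is no $\gamma>0$ for which 3-SAT on formulas of size $s$ can be decided in time $2^{O(s^{1-\gamma})}$. We use SH rather than the Exponential Time Hypothesis because refutations of the latter have been announced; see [6].

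**Theorem 8.** *There is a constant $c>0$ such that the following hold for $\theta^*$.*

*(a) Approximating $\tilde m$, or $m$, to within $c\Lambda\sqrt Q$ is NP-hard.*

*(b) Assume SH, and fix $C\ge1$, $0<\gamma<1$ and an integer $j_0\ge1$. No algorithm, given a graph and $r\le Q$, approximates $m$ to within $c\Lambda Q/\sqrt r$ in time $2^{O(r^C)}N^{O(r^{1-\gamma})}$. This holds even when $Q=r^{j_0}$.*

By (a), unless P = NP, no efficient method restores the exactness claimed in [24], and the order of Theorem 1 is the best achievable in polynomial time. By (b), under SH, the exponent $\varepsilon^{-2}$ in Corollary 3 cannot be lowered to $\varepsilon^{-2+\gamma}$.

***Comparison with branch-and-bound:*** For nonempty $\mathcal S\subseteq\mathcal Z$, let $\tilde m(\mathcal S)$ be the value of the triangle relaxation when $z$ ranges over $\mathcal S$ and the activation bounds are exact over $\mathcal S$. A cover of $\mathcal Z$ by such sets certifies the smallest of their values. This model allows arbitrary splits and optimal activation bounds, and it enforces binary inputs for free. It does not allow cuts that couple the outputs of several neurons, such as ours.

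**Theorem 9.** *For $\theta^*$ there are instances with arbitrarily large $N$, with $Q=\Theta(\log N)$ and $\Lambda>0$, that have the following property. Every cover of $\mathcal Z$ whose sets all satisfy $\tilde m(\mathcal S)>m-\Lambda Q/40$ has $N^{\Omega(\log N)}$ sets.*

Shift the output bias on these instances so that $m=\Lambda Q/60$. Corollary 3 with $\varepsilon=1/80$ then certifies robustness in polynomial time, while no cover of polynomial size does. Both theorems are proved in the appendix.

## 6 Conclusion

In the worst case, relaxing the binary attributes costs $\Theta(\Lambda\sqrt Q)$, and relaxing the ReLUs one at a time costs $\Omega(\Lambda Q)$. One cut per subproblem reduces the total error to $\Lambda Q/\sqrt r$, at a cost that is nearly optimal under SH.

Our guarantees are additive, and $\Lambda$ can grow exponentially with depth. We have not run experiments. Enumerating all anchors is feasible only for small $r$, and pruning them on trained networks is a natural next step.

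## 7 Appendix

### 7.1 Proofs for Section 4

*Proof of Theorem 4.* Let $\mathcal L=f+\lambda\big(\sum_iw_i(h_i-\sigma_iu_i)-\delta\big)$. The polytope $\mathcal R$ is nonempty and compact, so $\mathrm{LP}(\sigma)=\sup_{\lambda\ge0}\min_{\mathcal R}\mathcal L$. Fix $\lambda$. We show that $\min_{\mathcal R}\mathcal L=\max_\Omega g_\sigma(\Omega,\lambda)$.

Eliminate $h_k,\dots,h_1$ from $\mathcal L$ in turn. When $h_j$ is reached, its coefficient is $\hat\phi_j$. Apply
$$\hat\phi_jh_j\ge\Omega_j[\hat\phi_j]_+u_j-[\hat\phi_j]_-\ell_j(u_j),$$
which holds on $\mathcal R$. The coefficient of $u_j$ is now $\phi_j$, and we expand $u_j$ by (1). What remains at the end is an affine function of $z$. Greedy selection minimizes it over $P$, as in [24, Thm. 4.4], and the minimum is $g_\sigma(\Omega,\lambda)$. Hence $g_\sigma\le\min_{\mathcal R}\mathcal L$.

Conversely, linear programming duality provides multipliers $\mu^0_i,\mu^1_i,\mu^2_i\ge0$ such that
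$$\mathcal L-\sum_i\big(\mu_i^0h_i+\mu_i^1(h_i-u_i)+\mu_i^2(\ell_i(u_i)-h_i)\big)\tag{5}$$
depends only on $z$ and is at least $\min_{\mathcal R}\mathcal L$ on $P$.

We normalize these multipliers for $i=k,\dots,1$. The first and third constraint functions of neuron $i$ sum to $\ell_i(u_i)$, and the second and third sum to $\ell_i(u_i)-u_i$. By validity of the bounds, both sums are nonnegative whenever $z\in P$ and the earlier constraints hold. By Farkas' lemma, each sum equals a nonnegative combination of earlier constraint functions plus an affine function of $z$ that is nonnegative on $P$.

We may therefore subtract $\min(\mu_i^0,\mu_i^2)$ from both $\mu_i^0$ and $\mu_i^2$ and increase earlier multipliers accordingly. This preserves both properties of (5). We then do the same for $\mu_i^1$ and $\mu_i^2$.

Afterwards each $i$ has $\mu_i^2=0$ or $\mu_i^0=\mu_i^1=0$. Since the coefficient of $h_j$ in (5) vanishes, descending induction gives $\mu_j^0+\mu_j^1-\mu_j^2=\hat\phi_j$. Thus $\mu_j^2=[\hat\phi_j]_-$ and $\mu_j^1=\Omega_j[\hat\phi_j]_+$ for some $\Omega_j\in[0,1]$. For this $\Omega$, (5) is the affine function produced by the elimination, so $g_\sigma\ge\min_{\mathcal R}\mathcal L$. ∎

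*Proof of Lemma 5.* We prove a more general statement by induction on $|\mathcal E|$. For any $z\in[0,1]^{\mathcal E}$ and any partition of $\mathcal E$ into blocks, there is a binary $Z$ with the stated mean and variance whose block sums and total sum each differ from their means by less than one. With the nodes as blocks, this gives $Z\in\mathcal Z$, because $q$ and $Q$ are integers.

For one entry, use a Bernoulli variable. If all blocks are singletons, their conditions are automatic and we unite them into one block. We can thus choose two entries $e,e'$ in the same block. Let $s=z_e+z_{e'}$. Replace them by one entry, of value $s$ if $s\le1$ and $s-1$ otherwise. Round the smaller instance, and let $U$ be the outcome at the new entry.

- If $s\le1$, let $\pi=z_e/s$. When $U=0$, set both entries to zero. When $U=1$, set exactly one of them to one, choosing $e$ with probability $\pi$.
- If $s>1$, let $\pi=(1-z_e)/(2-s)$. When $U=1$, set both entries to one. When $U=0$, set exactly one of them to zero, choosing $e$ with probability $\pi$.

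For $s\in\{0,2\}$, the value of $\pi$ is arbitrary. The means are correct. The conditions on the sums persist because $Z_e+Z_{e'}-s=U-\mathbb EU$.

Put $\bar a=\pi a_e+(1-\pi)a_{e'}$ and $\omega=\pi(1-\pi)(a_e-a_{e'})^2$. Conditional on the outcome of the smaller instance, $a_eZ_e+a_{e'}Z_{e'}$ has mean $\bar aU$ plus a constant. Apply the law of total variance, and the induction hypothesis with coefficient $\bar a$ at the new entry. If $s\le1$, the two entries contribute
$$s\bar a^2+s\omega=a_e^2z_e+a_{e'}^2z_{e'}$$
to the bound. If $s>1$, they contribute $(s-1)\bar a^2+(2-s)\omega$, whereas
$$a_e^2z_e+a_{e'}^2z_{e'}=a_e^2+a_{e'}^2-(2-s)(\bar a^2+\omega).$$
The second expression exceeds the first by
$$a_e^2+a_{e'}^2-\bar a^2-2(2-s)\omega\ \ge\ a_e^2+a_{e'}^2-\bar a^2-2\omega=\big((1-\pi)a_e+\pi a_{e'}\big)^2\ge0 .\qquad∎$$

### 7.2 Proofs for Section 5

Both lower bounds use the same graph construction. Let $O$ be a set of at least $Q$ *options*. A *test* is a triple $(\tau,\beta,\chi)$ with $\tau\in\{\pm1\}^O$, an integer $\beta$ with $|\beta|\le Q$, and $\chi\in\{\pm1\}$. For a list of $T$ tests and the indicator vector $z$ of a $Q$-subset of $O$, put
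$$\Gamma(z)=\frac1T\sum_{i=1}^T\chi_i\,|\tau_i\cdot z-\beta_i| .$$

**Lemma 10.** *In time polynomial in $|O|+T$, one can construct an integer $d\le12|O|+2T$, a number $F_0$, and an instance for $\theta^*$ with $O(d^3)$ nodes, among them the options, such that $\Lambda\le1/d$ and*
$$|dF(z)-F_0-\Gamma(z)/4|\le2\ \text{ for every $Q$-subset $z$ of }O,\qquad |dm-F_0-\min\Gamma/4|\le4 .$$
*If all $\chi_i=+1$, then $\tilde m=m$.*

*Proof.* *Construction.* Let $J$ be the least positive integer with $d:=2TJ+1\ge12|O|$. For each test $(\tau,\beta,\chi)$, create $J$ *test nodes* with this label and $J$ with the label $(-\tau,-\beta,\chi)$. Join all $d-1$ test nodes to $t$.

Join a test node labeled $(\tau,\beta,\chi)$ to the options $o$ with $\tau_o=1$. Add private neighbors until its closed neighborhood has size $d$; this takes at least $3d/4$ of them. Let $\vartheta=2/3$ if $\chi=+1$ and $\vartheta=1/3$ otherwise. Give attribute one to $\lfloor\vartheta d-(Q+\beta)/2\rfloor$ of the private neighbors. All other attributes in the graph are zero.

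Finally, attach leaves to the options and private neighbors until their closed neighborhoods have size $d$. Every nonzero entry of $\hat A$ that affects (4) is now $1/d$.

*Stable neurons.* Let $K_v$ count the ones in the closed neighborhood of $v$. After at most $Q$ flips we have $K_t\le Q<d/3$, so both units at $t$ are inactive. Therefore
$$dF=\sum_{\text{test nodes }v}\varphi(K_v/d).$$
At a test node, $|K_v-\vartheta d|\le2Q+1<d/3$. Hence only the unit with threshold $\vartheta$ can be unstable. It has $w_i=\alpha_i=1/d$, so $\Lambda\le1/d$. Its output weight has sign $\chi$. If all these weights are positive, then $\tilde m=m$.

*Flipping $Q$ options.* In this case
$$K_v=\vartheta d+(\tau\cdot z-\beta)/2-\epsilon_v,\qquad 0\le\epsilon_v<1 .$$
Since $\varphi$ is 1-Lipschitz, ignoring all $\epsilon_v$ changes $dF$ by less than one. For $|x|\le1/3$ we have
$$\varphi(\vartheta+x)+\varphi(\vartheta-x)=2\varphi(\vartheta)+\chi|x| .$$
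Summing over pairs of opposite test nodes gives $F_0+\frac{d-1}{4d}\Gamma(z)$, where $F_0$ is the sum of $\varphi(\vartheta)$ over all test nodes. Since $|\Gamma|\le2Q\le d$, the first estimate follows.

*Arbitrary attacks.* Flipping $t$ changes $dF$ by at most one. Flipping any other node outside $O$ changes it by at most $1/d$. Undoing all flips outside $O$ therefore raises $dF$ by at most two. Because $\varphi$ is nonincreasing, we can then flip further options until there are exactly $Q$, without raising $F$. This proves the second estimate. ∎

For $x\in\mathbb R^r$ and uniform $\xi\in\{\pm1\}^r$, write $\|x\|_\xi=\mathbb E|\xi\cdot x|$. This norm is nondecreasing in each $|x_i|$. Hölder's inequality and $\mathbb E(\xi\cdot x)^4\le3\|x\|_2^4$ give
$$\|x\|_\xi\ge\|x\|_2/\sqrt3\ge\|x\|_1/\sqrt{8r}.\tag{6}$$
Inequality (6) needs only 4-wise independence of the signs.

Let $\mu_k=\mathbb E|\xi_1+\dots+\xi_k|$. Then $\mu_{k+1}-\mu_k=\Pr[\xi_1+\dots+\xi_k=0]$, which is at least $1/\sqrt{2r}$ for even $k<r$. Hence $\mu_r-\mu_k\ge(r-k-1)/\sqrt{8r}$ for $0\le k\le r$. Every $\pi\in[0,1]^r$ is the mean of a random binary vector, so convexity yields
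$$\|\pi\|_\xi\le\mu_r-\frac{\sum_i(1-\pi_i)-1}{\sqrt{8r}}.\tag{7}$$

*Proof of Theorem 8.* We use the following form of the quasi-linear PCP theorem. There are constants $\gamma_0>0$ and $\Delta\in\mathbb N$, and a polynomial-time map from 3-CNF formulas to systems of equations
$$\pm x\pm x'\pm x''+1=0$$
in $\nu$ variables with values $\pm1$, such that:

- $\nu$ is at most the formula size times a polylogarithmic factor;
- each equation has three distinct variables, and each variable occurs in at most $\Delta$ equations;
- satisfiable formulas give solvable systems;
- for unsatisfiable formulas, every assignment violates at least $\gamma_0\nu$ equations.

The analogous statement for 3-CNF clauses follows from [12] and the linear-size degree reduction of [16]. To obtain equations, replace each clause $l_1\vee l_2\vee l_3$ by exactly-one constraints on $(\neg l_1,x_1,x_2)$, $(x_2,l_2,x_3)$ and $(x_3,x_4,\neg l_3)$, with four new variables. Taking disjoint copies, we may assume that $\nu$ exceeds any given constant.

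*Groups and colors.* Let $4\Delta<r\le\nu$ and $Q=rs$ for an integer $s$. Put $p=\lceil2\nu/r\rceil\le3\nu/r$. Distribute the variables greedily into $r$ groups of size at most $p$, so that each equation meets three different groups. This succeeds because at each step at most $r/2$ groups are full and at most $2\Delta$ are forbidden. Pad each group to size $p$ with dummy variables.

Next, greedily color the equations with $B=3p\Delta$ colors, so that equations of the same color meet disjoint sets of groups.

*Options and tests.* For each group and each of its $2^p$ assignments, create $s$ options. Given a set $z$ of options, let $\rho_i$ be the number chosen in group $i$, divided by $s$. Let $\bar x_{ij}$ be the sum of their values for the $j$-th variable of the group, also divided by $s$. Thus $|\bar x_{ij}|\le\rho_i$.

For a color $b$, form a vector $e^b\in\mathbb R^r$. List the left-hand sides at $\bar x$ of the equations of color $b$, then the numbers $\rho_i-1$ for the groups these equations do not meet, and pad with zeros. Define
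$$\Gamma_1=\|\rho-\mathbf 1\|_\xi,\qquad\Gamma_2=\frac1B\sum_b\|e^b\|_\xi,\qquad\Gamma_3=\frac1p\sum_j\|\bar x_{:j}\|_\xi .$$
In each vector whose norm is taken, every group occurs exactly once. So $s$ times its inner product with a fixed $\xi$ has the form $\tau\cdot z-\beta$ of a test.

For every $\xi$, take $2B$ copies of the test for $\Gamma_1$ and one test for each color, all with $\chi=+1$. Also take $3\Delta$ copies of the test for each $j$, with $\chi=-1$. Then $T=4B2^r$ and
$$\Gamma=\frac s4(2\Gamma_1+\Gamma_2-\Gamma_3).$$

*Solvable systems.* In each group, choose the $s$ options that agree with a solution. Then $\Gamma_1=\Gamma_2=0$ and $\Gamma_3=\mu_r$, so $\min\Gamma\le-s\mu_r/4$.

*Unsolvable systems.* Take any $z$. Let $x_{ij}\in\{\pm1\}$ be the sign of $\bar x_{ij}$, chosen arbitrarily at zero, and let $\pi_{ij}=\min(1,|\bar x_{ij}|)$. Put
$$\eta=\frac1p\sum_{i,j}|x_{ij}-\bar x_{ij}|,\qquad\zeta=\frac1p\sum_{i,j}(1-\pi_{ij}).$$
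From $|\bar x_{ij}|\le\rho_i$ we obtain $|\bar x_{ij}|\le\pi_{ij}+|\rho_i-1|$ and $\eta\le\zeta+\|\rho-\mathbf 1\|_1$. The first inequality and (7) give $\Gamma_3\le\Gamma_1+\mu_r-(\zeta-1)/\sqrt{8r}$. The second and (6) then give
$$2\Gamma_1-\Gamma_3+\mu_r\ge\frac{\eta-1}{\sqrt{8r}}.\tag{8}$$

The assignment $x$ violates at least $\gamma_0\nu$ equations, each by at least two. Passing from $x$ to $\bar x$ changes the left-hand sides by at most $\Delta p\eta$ in total. With $\gamma_1=2\gamma_0/(9\Delta)$, inequality (6) yields
$$\Gamma_2\ge\frac{2\gamma_0\nu-\Delta p\eta}{B\sqrt{8r}}\ge\frac{\gamma_1r-\eta/3}{\sqrt{8r}}.\tag{9}$$
Adding (8) and (9),
$$\min\Gamma\ge-\frac{s\mu_r}4+\frac{s(\gamma_1r-1)}{4\sqrt{8r}} .$$

For large $r$, Lemma 10 now separates the values of $m$ in the two cases by $\Omega\big(Q/(d\sqrt r)\big)$, around a computable threshold. Since $\Lambda\le1/d$, error $c\Lambda Q/\sqrt r$ suffices to distinguish the cases, for a constant $c$ depending only on $\gamma_0$ and $\Delta$.

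*Part (b).* Choose $r=\lceil\nu^{1/(2C)}\rceil$ and $Q=r^{j_0}$. The graph has $N=2^{O(p+r+\log\nu)}=2^{O(\nu/r)}$ nodes and is built in time $2^{O(\nu/r)}$. The supposed algorithm would decide the formula in time
$$2^{O(\sqrt\nu+\nu r^{-\gamma})}=2^{O(\nu^{1-\gamma/(2C)})},$$
which contradicts SH.

*Part (a).* Choose $r=Q=\nu$, so that $s=1$ and $p=2$. Omit the tests for $\Gamma_3$, and let $\xi$ range over a 4-wise independent sample space of polynomial size [1]. The reduction now takes polynomial time. We have $\Gamma=(2\Gamma_1+\Gamma_2)/3$, and $\tilde m=m$ by Lemma 10.

Solvable systems give $\min\Gamma=0$. In general $\rho_i$ is now an integer, and checking the cases $\rho_i=0$, $\rho_i=1$ and $\rho_i\ge2$ shows that $|x_{ij}-\bar x_{ij}|\le|\rho_i-1|$. Thus $\Gamma_1\ge\eta/\sqrt{8r}$ by (6). Inequality (9) used only (6) and still holds. So unsolvable systems give $\min\Gamma\ge\gamma_1r/(3\sqrt{8r})=\Omega(\sqrt Q)$. Lemma 10 completes the proof, after decreasing $c$ if necessary. ∎

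*Proof of Theorem 9.* Let $Q$ be large, $n_0=|O|=8^Q$ and $J_0=3\cdot2^Q$. Draw $\tau_1,\dots,\tau_{n_0}$ independently and uniformly from $\{\pm1\}^O$. With positive probability, both of the following hold.

(i) Every $Q$-subset $z$ of $O$ satisfies $\frac1{n_0}\sum_i|\tau_i\cdot z|\le\sqrt Q+1$.

(ii) For any $J_0$ pairwise disjoint subsets of $O$ of size at most $Q$, at least $3n_0/4$ of the vectors $\tau_i$ are identically $+1$ on one of the subsets and identically $-1$ on one of the subsets.

For (i), we have $\mathbb E|\tau_i\cdot z|\le\sqrt Q$. Hoeffding's inequality bounds the failure probability by $\exp(-2n_0/Q^2)$ for each of at most $n_0^Q$ sets. For (ii), a single vector fails with probability at most $2(1-2^{-Q})^{J_0}\le2e^{-3}<0.1$. Hoeffding's inequality gives failure probability $\exp(-\Omega(8^Q))$ for each of $\exp(O(Q^22^Q))$ lists of subsets. Both union bounds tend to zero.

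Apply Lemma 10 to the $2n_0$ tests $(\tau_i,0,+1)$ and $(\tau_i,0,-1)$. Then $N=2^{\Theta(Q)}$ and $\Gamma\equiv0$. In particular,
$$dF(z)\le dm+6\quad\text{for every $Q$-subset $z$ of }O.\tag{10}$$
Suppose a cover has fewer than $n_0^{Q/8}=N^{\Theta(\log N)}$ sets. Then one of its sets $\mathcal S$ contains a family $\mathcal F$ of more than $n_0^{-Q/8}\binom{n_0}Q$ such subsets.

*Finding a sunflower.* For $K\subseteq O$, let $\mathcal F_K$ consist of the members of $\mathcal F$ that contain $K$. Choose $K$ maximal under inclusion with $|\mathcal F_K|\ge|\mathcal F|(J_0Q)^{-|K|}$. Since $|\mathcal F_K|\le(Q/n_0)^{|K|}\binom{n_0}Q$, we get
$$n_0^{-Q/8}<(J_0Q^2/n_0)^{|K|}\le n_0^{-|K|/2}.$$
Hence $|K|<Q/4$. By maximality, each option outside $K$ belongs to fewer than $|\mathcal F_K|/(J_0Q)$ members of $\mathcal F_K$. We can therefore greedily select $J_0$ members of $\mathcal F_K$ that are pairwise disjoint outside $K$.

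Apply (ii) to their parts outside $K$. For at least $3n_0/4$ indices $i$, the function $\tau_i\cdot z$ takes on $\mathcal F$ both a value at least $Q/2$ and a value at most $-Q/2$.

*Bounding the relaxation.* Consider the test nodes created for $(\tau_i,0,-1)$ with these indices $i$. There are at least $3(d-1)/8\ge d/3$ of them. On $\mathcal F$, the unit with threshold $1/3$ at such a node $v$ has input
$$u=(\pm\tau_i\cdot z/2-\epsilon_v)/d .$$
Its bounds over $\mathcal S$ therefore satisfy $S\ge Q/(5d)$ and $R\le-Q/(5d)$. In particular it is unstable, so $\Lambda>0$. Its upper line satisfies $\ell(0)\ge\min(S,-R)/2$. As $\ell-\operatorname{ReLU}$ is 1-Lipschitz,
$$\ell(u)-\operatorname{ReLU}(u)\ge\frac Q{10d}-|u| .$$

Fix $z\in\mathcal F$. Set these units to $\ell(u)$ and evaluate all others exactly. This point is feasible for $\tilde m(\mathcal S)$. By (i), the values $|u|$ of the modified units sum to at most $(\sqrt Q+3)/4\le\sqrt Q$. Each has output weight $-1/d$. Together with (10), this gives
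$$d\big(m-\tilde m(\mathcal S)\big)\ge\frac Q{30}-\sqrt Q-6\ge\frac Q{40}$$
for large $Q$. Since $\Lambda\le1/d$, we conclude that $\tilde m(\mathcal S)\le m-\Lambda Q/40$. ∎
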